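\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\sm}{\mathsf{sm}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UB}{\mathsf{UB}}
\newcommand{\ILB}{\mathsf{ILB}}
\newcommand{\eps}{\varepsilon}

\title{Adversarial Online Learning with\\ Shift-Invariant Temporal Feedback Graphs}
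\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice when the action at round $t$ may depend only on the losses of the rounds $t-d$, for $d$ in a fixed set of lags. This is the shift-invariant case of the temporal feedback graphs of Gatmiry and Schneider. We construct a set of lags that forces linear regret with two experts, even if the learner also sees the rounds $t+d$. It is a van der Corput set, so their lower bounds, and every bound obtained from losses uncorrelated along edges, are sublinear on it. In the other direction, we prove that the values of an integer polynomial allow sublinear regret exactly when the polynomial has a root modulo every integer. In particular the cubes are learnable, although the order-based algorithm has linear regret on them. For the squares, the minimax regret is both $o(T)$ and $T^{1-o(1)}$.
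\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner plays a distribution over $K$ actions in each of $T$ rounds, and aims to lose little more than the best fixed action. \cite{gs24} introduced a version of this problem in which round $t$ may use only the losses of a prescribed set $S_t$ of other rounds. They bound the regret from above by a program $\UB$ built from the ordered cliques, or \emph{orders}, of the resulting graph, and from below by a program $\ILB$ built from its independent sets. They prove that $\UB$ is tight for transitive graphs, and conjecture that the two programs always agree up to a constant. \cite{ll26} recently showed that this fails for general graphs, where even reversing the edges can change linear regret into sublinear regret.

The graphs in that separation are designed separately for each horizon. In many applications, a single rule is applied at every round: there is a set $D$ of \emph{lags}, and round $t$ sees the rounds $t-d$ with $d\in D$. For example:
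\begin{itemize}
\item \textbf{Delay and bounded recall}: a constant delay, a finite memory, or both together make $D$ an interval.
\item \textbf{Sparse attention}: sequence models often read their input at a fixed sparse set of relative positions, such as a dilated window \citep{longformer}.
\item \textbf{Masked prediction}: when both sides of a position are available, round $t$ sees the rounds $t\pm d$.
\end{itemize}
Reversing such a graph gives an isomorphic graph, and for intervals the bounds of Gatmiry and Schneider match. One might hope that their theory extends to all sets of lags. We show that both of their bounds fail in this class, even for deciding whether the regret is sublinear.

\subsection{Our results}

Call $D$ \emph{learnable} if the minimax regret is $o(T)$ for every fixed $K$. Call it \emph{hard} if the regret is $\Omega(T)$ already for $K=2$, even when round $t$ sees all the rounds $t\pm d$.

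\paragraph{Algorithms (Section \ref{sec:algs}).} The graph of the cubes has no triangles, by the cubic case of Fermat's last theorem. As a result, the algorithm of Gatmiry and Schneider has regret at least $T/16$ on it (Lemma \ref{lem:cubes}). We give an algorithm that simulates long orders which are absent from the graph, using weighted sums of visible losses with nearly the right Fourier transform (Theorem \ref{thm:alg}). It learns every set that satisfies the equidistribution criterion of Kamae and Mend\`es France (Theorem \ref{thm:kmf}). For instance, the shifted primes $p+a$ are learnable for $a=\pm1$, and hard for every other $a$ (Corollary \ref{cor:primes}).

\paragraph{Lower bounds (Section \ref{sec:lbs}).} The criterion just mentioned is the classical way to prove that $D$ is a \emph{van der Corput set}. This property is necessary for learnability, and it holds exactly when losses that are uncorrelated along edges cannot certify linear regret (Lemma \ref{lem:spectral}). It is therefore the natural candidate for a characterization. Our main lower bound refutes it: there is a hard van der Corput set (Theorem \ref{thm:hard}). On this set the regret is $\Omega(T)$, while
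$$\ILB\le T\exp\big(-\Omega\big(\sqrt{\log T/\log\log T}\big)\big).$$
Against our adversary, the first expert is a best response in every round, whatever the learner sees. Nevertheless, with constant probability the second expert wins by a linear margin.

\paragraph{Polynomial lags (Section \ref{sec:poly}).} We determine which polynomial sets of lags are learnable (Theorem \ref{thm:poly}). If a polynomial $h$ has a root modulo every integer, its values allow regret
$$O_h\Big(K^{1/4}\sqrt{\log K}\cdot T\,\big(\log\log T/\log T\big)^{1/4}\Big).$$
Otherwise they form a hard set. The slow rate cannot be replaced by a power saving: for the squares, the regret is $T^{1-o(1)}$ (Corollary \ref{cor:squares}). We do not determine the exact rate.

\subsection{Related work}

The closest work is that of \cite{ll26}. They show that the order-based algorithm can have linear regret on learnable graphs, and they determine the regret of random acyclic graphs. Two of our tools have counterparts in their paper. Their learner also compares an ideal averaging operator with a visible one in $L^2$, and Lemma \ref{lem:spectral}(a) is the stationary case of their lower bound from orthogonal vectors. Their hard graphs also escape that lower bound, but those graphs become learnable once every edge can be used in both directions. Our example is shift-invariant and stays hard when edges are used in both directions.

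Van der Corput sets were introduced by \cite{kmf78}; see \citet[Chapter 2]{mont94}. \cite{bour87} separated them from the sets whose graphs have only sublinear independent sets. The van der Corput property of the squares was quantified by \cite{slij10}, and its optimal rate was found by \cite{fl26}, whose lower bound we use. The predictive sets of \cite{cw19} concern a different task, the exact prediction of zero-entropy processes from a set of lags.

We borrow several techniques. The Cayley graph of rank-one matrices over $\F_2$ is a close relative of the short code graph of \cite{short15}. Moving examples from $\F_2^n$ to $\Z$ goes back to \cite{kriz87}. Section \ref{sec:poly} uses the $W$-trick of \cite{green05}, in a form close to that of \cite{bp17}, and auxiliary polynomials in the manner of \cite{luc06}.

\section{Model and Preliminaries}

We write $\N=\{1,2,\dots\}$, $e(\theta)=e^{2\pi i\theta}$ and $\hat f(\theta)=\sum_{n}f(n)e(n\theta)$. The distance from $\theta$ to $\Z$ is $\|\theta\|$.

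\subsection{Online learning preliminaries}

The adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$, and we put $\ell_t=0$ for $t\notin[T]$. An algorithm $\cA$ that plays distributions $x_t\in\Delta_K$ has regret
$$\Reg(\cA,\ell)=\sum_t\langle x_t,\ell_t\rangle-\min_{i\in[K]}\sum_t\ell_{t,i}.$$
Let $\sm(v)_i=e^{-v_i}/\sum_je^{-v_j}$. Hedge with rate $\eta$ plays $\sm(\eta\sum_{s<t}\ell_s)$. Over $n$ rounds its regret is at most $(\log K)/\eta+\eta n/8$ \citep[Theorem 2.2]{cbl06}.

Our lower bounds use two experts, and extend to any $K\ge2$ by duplicating an expert. We specify $y_t\in[-1,1]$ and set $\ell_t=(\frac{1-y_t}2,\frac{1+y_t}2)$. With $\xi_t=x_{t,1}-x_{t,2}\in[-1,1]$, this gives
\begin{equation}\label{eq:two}
2\Reg(\cA,\ell)=\Big|\sum_ty_t\Big|-\sum_t\xi_ty_t .
\end{equation}

\subsection{Shift-invariant temporal feedback graphs}

A temporal feedback graph $\cS$ assigns to each round a set $S_t\subseteq[T]\setminus\{t\}$, and $x_t$ must be a function of $(\ell_s)_{s\in S_t}$. A set $D\subseteq\N$ defines a \emph{one-sided} graph, with $S_t=\{s\in[T]:t-s\in D\}$, and a \emph{two-sided} graph, with $S_t=\{s\in[T]:|t-s|\in D\}$. We denote their minimax regrets by $R_K(D,T)$ and $R^\pm_K(D,T)$, so that $R_2^\pm\le R_K^\pm\le R_K$. Thus $D$ is learnable if $R_K(D,T)=o(T)$ for every $K$, and hard if $R^\pm_2(D,T)=\Omega(T)$.

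An \emph{order} is a sequence of rounds in which each round sees all the earlier ones. In dual form, the upper bound program of \cite{gs24} is
$$\UB(\cS)=\max\Big\{\sum_t\mu_t:\ \sum_{t\in C}\mu_t^2\le1\text{ for every order }C\Big\}.$$
Their algorithm attains regret $O(\UB(\cS)\sqrt{\log K})$. It runs Hedge along each maximal order, on nonnegative multiples of the losses, and plays a fixed convex combination of the instances through $t$. Their independent set program has a variable $w_I$ for each independent set $I$:
$$\ILB(\cS)=\max\Big\{\sum_t\Big(\sum_{I\ni t}w_I^2\Big)^{1/2}:\ \sum_{I\cap S_t\ne\emptyset}w_I^2\le1\text{ and }\sum_{I\ni t}w_I^2\le1\text{ for all }t\Big\}.$$
We have added the second constraint. It is redundant when some round sees $t$, and it keeps the program finite when none does.

\section{Algorithms}\label{sec:algs}

\subsection{Orders alone are sub-optimal}

\begin{lemma}\label{lem:cubes}
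On the one-sided graph $\cS$ of $D=\{n^3:n\in\N\}$, we have $\UB(\cS)\ge T/\sqrt2$. For $K=2$, the algorithm of Gatmiry and Schneider has worst-case regret at least $T/16$ on $\cS$, for all choices of weights and learning rates.
\end{lemma}
\begin{proof}
An order of length three would give positive integers with $a^3+b^3=c^3$. So orders have length at most two, and $\mu_t=1/\sqrt2$ is feasible. Now let the $y_t$ be independent signs with $\Pr(y_t=1)=3/4$. When it acts, each Hedge instance has seen at most one loss, and it favors the first expert only if that loss had $y_s=1$. Hence $\E\xi_t\le3/4$. Since $\xi_t$ is independent of $y_t$, the expectation of \eqref{eq:two} is at least $T/2-3T/8$.
\end{proof}

\subsection{A better algorithm}

Let $A\subset\Z$ be finite and nonempty, and put $P_a=\{a-b:b\in A,\ b<a\}$ for $a\in A$. If every $P_a$ were contained in $D$, the translates of $A$ would be orders. To run Hedge along them, a round $t$ would need only the sums $\sum_{d\in P_a}\ell_{t-d}$. We will estimate these sums from the lags that are available.

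A \emph{template} for $D$ consists of such a set $A$ and, for each $a\in A$, a finitely supported function $\nu_a:\Z\to\R$ that vanishes outside $D$. Its \emph{error} is the function
$$\cE_{A,\nu}(\theta)=\frac1{|A|^3}\sum_{a\in A}\big|\hat\nu_a(\theta)-\hat\one_{P_a}(\theta)\big|^2 .$$

\begin{algorithm}[ht]
\caption{Hedge along simulated orders}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a finitely supported distribution over templates $(A,\nu)$ for $D$, and $\kappa>0$.
\FOR{each round $t\in[T]$}
\STATE Play $\displaystyle x_t=\E_{(A,\nu)}\Big[\frac1{|A|}\sum_{a\in A}\sm\Big(\frac{\kappa}{|A|}\sum_{d\in D}\nu_a(d)\,\ell_{t-d}\Big)\Big]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that every template in the support has $|A|\ge1/\eps$ and $\max A-\min A\le L$, and that $\E\cE_{A,\nu}(\theta)\le\eps^2$ for all $\theta$. Then Algorithm \ref{alg}, with $\kappa^2=(\log K)/(\eps\sqrt K)$, has regret at most
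$$2(T+L)K^{1/4}\sqrt{\eps\log K}.$$
\end{theorem}
\begin{proof}
Let $x_t^\circ$ be the action obtained by replacing each $\nu_a$ with $\one_{P_a}$, and write $n=|A|$. Substituting $t=s+a$, the regret of $x^\circ$ against expert $i$ is
$$\E\,\frac1n\sum_{s\in\Z}\ \sum_{a\in A}\Big(\Big\langle\sm\Big(\frac\kappa n\sum_{b\in A,\,b<a}\ell_{s+b}\Big),\ell_{s+a}\Big\rangle-\ell_{s+a,i}\Big).$$
The sum over $a$ is the regret against $i$ of Hedge with rate $\kappa/n$ along $s+A$. It is at most $n(\log K)/\kappa+\kappa/8$, and it vanishes for all but $T+L$ values of $s$. So $x^\circ$ has regret at most $(T+L)((\log K)/\kappa+\kappa\eps/8)$.

For $\ell\in[0,1]^K$ we have $|\langle\sm(u)-\sm(v),\ell\rangle|\le\frac12\|u-v\|_2$. Indeed, the derivative along the segment from $v$ to $u$ is a covariance between the coordinates of $\ell$ and those of $v-u$, whose standard deviations are at most $\frac12$ and $\|u-v\|_\infty$. Put $r_a=(\nu_a-\one_{P_a})*\ell$. By Cauchy--Schwarz and Parseval,
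\begin{align*}
\sum_{t=1}^T|\langle x_t-x_t^\circ,\ell_t\rangle|
&\le\frac\kappa2\sqrt T\Big(\E\frac1{n^3}\sum_{a\in A}\sum_{t\in\Z}\|r_a(t)\|_2^2\Big)^{1/2}\\
&=\frac\kappa2\sqrt T\Big(\sum_{i=1}^K\int_0^1\E\cE_{A,\nu}(\theta)\,|\hat\ell_{\cdot,i}(\theta)|^2\,d\theta\Big)^{1/2}
\le\frac\kappa2\,\eps T\sqrt K .
\end{align*}
The total is at most $(T+L)((\log K)/\kappa+\kappa\eps\sqrt K)$, which is the stated bound.
\end{proof}

\subsection{A criterion for learnability}

Say that $D$ satisfies the \emph{Kamae--Mend\`es France criterion} if, for every $q\in\N$, there are finitely supported probability measures $\mu_{q,1},\mu_{q,2},\dots$ on $D\cap q\Z$ such that $\hat\mu_{q,j}(\theta)\to0$ as $j\to\infty$ for every irrational $\theta$.

\begin{theorem}\label{thm:kmf}
Every set that satisfies the Kamae--Mend\`es France criterion is learnable.
\end{theorem}
\begin{proof}
Fix $\eps>0$. For $q\in\N$ and $j\ge1/\eps$, consider the template with $A=\{q,2q,\dots,jq\}$ and $\nu_{iq}=(i-1)\mu_{q,j}$. Its error $\cE_{q,j}$ is continuous, is at most $4$, and vanishes when $q\theta\in\Z$. For irrational $\theta$,
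$$\cE_{q,j}(\theta)\le\Big(|\hat\mu_{q,j}(\theta)|+\frac1{2j\|q\theta\|}\Big)^2\to0\qquad\text{as }j\to\infty.$$
So for any probability measure $\sigma$ on $\R/\Z$,
$$\limsup_{j\to\infty}\int\cE_{q,j}\,d\sigma\le4\,\sigma(\{\theta\text{ rational}:q\theta\notin\Z\}),$$
and this is less than $\eps^2$ when $q$ is a large enough factorial.

It follows that some finite convex combination of the $\cE_{q,j}$ is less than $\eps^2$ everywhere. Otherwise their convex hull would be disjoint from the open convex set $\{F\in C(\R/\Z):\max F<\eps^2\}$, and the Hahn--Banach and Riesz theorems would give a probability measure $\sigma$ with $\int\cE_{q,j}\,d\sigma\ge\eps^2$ for all $q,j$. Applying Theorem \ref{thm:alg} to this combination gives $\limsup_TR_K(D,T)/T\le2K^{1/4}\sqrt{\eps\log K}$. Let $\eps\to0$.
\end{proof}

\section{Lower bounds for shift-invariant feedback graphs}\label{sec:lbs}

\subsection{The van der Corput lower bound}

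Let $\gamma_T(D)$ be the supremum of $\sigma(\{0\})$ over probability measures $\sigma$ on $\R/\Z$ that satisfy
\begin{equation}\label{eq:vanish}
\int\cos(2\pi d\theta)\,d\sigma(\theta)=0\qquad\text{for all }d\in D\cap[T].
\end{equation}
The set $D$ is a \emph{van der Corput set} if $\gamma_T(D)\to0$. By a duality theorem of Ruzsa and Montgomery, $\gamma_T(D)$ is also the infimum of $a_0$ over nonnegative polynomials $a_0+\sum_{d\in D\cap[T]}a_d\cos(2\pi d\theta)$ that equal $1$ at $\theta=0$ \citep[see][Section 2]{slij10}. We need this second form only for Corollary \ref{cor:squares}.

\begin{lemma}\label{lem:spectral}
Let $\gamma=\gamma_T(D)$.
\begin{enumerate}
\item[(a)] $R_2^\pm(D,T)\ge T\sqrt\gamma/\pi$.
\item[(b)] If a random $y\in[-1,1]^T$ has $\E y_sy_t=0$ whenever $t-s\in D$, then $\E|\sum_ty_t|\le T\sqrt{2\gamma}$.
\item[(c)] The one-sided and two-sided graphs of $D$ both have $\ILB\le T\sqrt{10\gamma}$.
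\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\sigma$ satisfy \eqref{eq:vanish}, and let $\alpha=\sigma(\{0\})$. Put $Z_t=\sqrt\alpha\,\zeta+Z_t'$, where $\zeta$ is standard normal and $Z'$ is an independent centered Gaussian process with covariance $\int_{\theta\ne0}\cos(2\pi(s-t)\theta)\,d\sigma$. Let $y_t=\sign Z_t$. The variable $Z_t$ is uncorrelated with $(Z_s)_{s\in S_t}$, hence independent of it, so $\E\xi_ty_t=0$. Also $\E|\sum_ty_t|\ge\sum_t\E[y_t\sign\zeta]=\frac{2T}\pi\arcsin\sqrt\alpha$. Now apply \eqref{eq:two}.

(b) We may assume $\E\|y\|_2^2>0$. Give the point $j/(2T)$ mass $\E|\hat y(j/(2T))|^2/(2T\E\|y\|_2^2)$, for $0\le j<2T$. This is a probability measure, and its $d$th cosine coefficient is $\sum_{t-s=d}\E y_sy_t/\E\|y\|_2^2$ for $d\in[T]$. So it satisfies \eqref{eq:vanish}, and its mass at $0$ gives
\begin{equation}\label{eq:second}
\E\Big(\sum_ty_t\Big)^2\le2T\gamma\,\E\|y\|_2^2\le2T^2\gamma .
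\end{equation}

(c) Take feasible weights, and let $v_t=\sum_{I\ni t}w_I^2\le1$. Select each $I$ independently with probability $1-e^{-w_I^2}$. Let $J$ consist of the rounds $t$ that lie in a selected set and for which no selected set meets $S_t$. Then $J$ is independent. No independent set both contains $t$ and meets $S_t$, so $\Pr(t\in J)\ge(1-e^{-v_t})/e\ge v_t/5$. The first inequality of \eqref{eq:second}, with $y=\one_J$, gives $\E|J|\le2T\gamma$. Therefore $\sum_t\sqrt{v_t}\le(T\sum_tv_t)^{1/2}\le T\sqrt{10\gamma}$.
\end{proof}

\begin{corollary}\label{cor:primes}
If some $q\in\N$ divides no element of $D$, then $D$ is hard. The set $\{p+a:p\text{ prime}\}\cap\N$ is learnable for $a=\pm1$, and hard for every other integer $a$.
\end{corollary}
\begin{proof}
For the first claim, the uniform measure on the multiples of $1/q$ shows that $\gamma_T(D)\ge1/q$. This applies to $a=0$ with $q=4$. If $|a|\ge2$, at most one number $p+a$ is divisible by $a$, so it applies with $q$ a large multiple of $|a|$. For $a=\pm1$, Vinogradov's theorem says that $p\theta$ is equidistributed modulo one along the primes $p\equiv-a\pmod q$, for every irrational $\theta$ \citep[see][]{kmf78}. So Theorem \ref{thm:kmf} applies.
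\end{proof}

\subsection{A hard van der Corput set}

By Lemma \ref{lem:spectral}, every learnable set is a van der Corput set. We now show that the converse fails.

\begin{theorem}\label{thm:hard}
There are a set $D\subseteq\N$ and a constant $c>0$ such that $R_2^\pm(D,T)\ge cT$ for all $T$, while
$$\gamma_T(D)\le\exp\big(-c\sqrt{\log T/\log\log T}\big)\qquad\text{for all large }T.$$
\end{theorem}

The set will carry a Gaussian field in which, given the value $z$ at a round, the neighboring values are independent $N(z/2,3/4)$ variables. If the losses are random signs whose mean is a function $f$ of the field, the view then depends on $z$ only through
$$Uf(z)=\E f\Big(\frac z2+\frac{\sqrt3}2\zeta\Big),\qquad\zeta\sim N(0,1).$$
The learner cannot tell this view from independent signs of constant mean $Uf(z)$. We first choose $f$ so that this confusion is costly.

\begin{lemma}\label{lem:f}
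There are a continuous $f:\R\to[-1,1]$ and $\tau\in(0,1)$ such that $Uf(0)<0$ and $\tau f+(1-\tau)Uf\ge0$ everywhere.
\end{lemma}
\begin{proof}
The operator $U$ maps $\cos(az)$ to $e^{-3a^2/8}\cos(az/2)$. Hence
$$f_0(z)=\tfrac32-2e^{3/2}\cos2z+\tfrac12e^6\cos4z\quad\text{satisfies}\quad Uf_0(z)=\tfrac32-2\cos z+\tfrac12\cos2z=(1-\cos z)^2.$$
Both functions have period $2\pi$, and $f_0(0)>0$. So $f_0$ is positive within some fixed distance of $2\pi\Z$, and elsewhere $Uf_0$ is bounded below by a positive constant. For small $\tau>0$ it follows that $\delta=\min(\tau f_0+(1-\tau)Uf_0)$ is positive. Take $f=(f_0-\delta)/\|f_0-\delta\|_\infty$.
\end{proof}

\paragraph{The lags.} Let $B_1=1$ and $B_i=40i^2B_{i-1}$ for $i\ge2$. Put $\beta_i=\sum_{l<i}B_l$, so that $\beta_i\le2B_{i-1}$. Fix a large multiple $n_0$ of $4$. Split the indices $i\in\N$ into consecutive blocks of sizes $n^2$, for $n=n_0,2n_0,4n_0,\dots$, and arrange the numbers $B_i$ of block $n$ in an $n\times n$ array $(B^{(n)}_{jk})$. This identifies
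$$\Gamma=\bigoplus_{i\in\N}\F_2\qquad\text{with}\qquad\bigoplus_n\F_2^{n\times n}.$$
For $x\in\Gamma$, let $\rk(x)$ be the sum of the ranks of its blocks.

A \emph{sample} from block $n$ consists of independent uniform vectors $u,v\in\{0,1\}^n$ and independent uniform signs $\epsilon_{jk}$. Its \emph{lag} and its \emph{pattern} are
$$d=\Big|\sum_{j,k}\epsilon_{jk}u_jv_kB^{(n)}_{jk}\Big|\qquad\text{and}\qquad M=uv^\top\in\F_2^{n\times n}\subset\Gamma.$$
The indices in block $n$ are at most $2n^2$. So $d\le N_n:=2B_{2n^2}$, and $\log N_n=O(n^2\log n)$.

\begin{lemma}\label{lem:sample}
If $n_0$ is large enough, every block $n$ has $m=2^{n/4}$ samples such that:
\begin{enumerate}
\item[(i)] their vectors $u$ are nonzero and distinct, and so are their vectors $v$;
\item[(ii)] their lags satisfy $F_n(\theta):=\frac1m\sum_{r=1}^m\cos(2\pi d_r\theta)\ge-2^{-n/16}$ for all $\theta$.
\end{enumerate}
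\end{lemma}
\begin{proof}
Draw the samples independently. Property (i) fails with probability at most $2m^22^{-n}=2^{1-n/2}$. Averaging first over the signs and then over $u$ gives
$$\E\cos(2\pi d\theta)=\E_v\prod_{j=1}^n\frac12\Big(1+\prod_{k:\,v_k=1}\cos\big(2\pi B^{(n)}_{jk}\theta\big)\Big)\ge0 .$$
Let $\eps=2^{-n/16}$. By Hoeffding's inequality, $\Pr(F_n(\theta)<-\eps/2)\le\exp(-2^{n/8}/8)$ for each $\theta$. Since $F_n$ is $2\pi N_n$-Lipschitz, (ii) holds if $F_n\ge-\eps/2$ at $\lceil2\pi N_n/\eps\rceil=\exp(O(n^2\log n))$ equally spaced points. A union bound finishes the proof.
\end{proof}

Fix such samples in every block. Let $D$ be the set of their lags, which are positive because $M\ne0$ and $B_i>\beta_i$. Let $\cM\subset\Gamma$ be the set of their patterns. Two distinct nonzero vectors over $\F_2$ are linearly independent, so (i) gives
\begin{equation}\label{eq:rank}
\rk(M)=1\quad\text{and}\quad\rk(M+M')=2\qquad\text{for all distinct }M,M'\in\cM .
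\end{equation}
For patterns from different blocks, this is immediate from the definition of $\rk$.

\paragraph{From rounds to matrices.} Define $\phi:\Z\to\Gamma$ by $\phi(t)_i=\lfloor t/B_i+\frac12\rfloor\bmod2$. Only finitely many coordinates are nonzero. Call $t$ \emph{good} if its distance from $B_i(\Z+\frac12)$ exceeds $\beta_i$ for every $i$. Let $\cG$ be the set of good rounds in $[T]$.

\begin{lemma}\label{lem:good}
We have $|\cG|\ge T/2$. If $t$ is good and a sample has lag $d$ and pattern $M$, then $\phi(t\pm d)=\phi(t)+M$.
\end{lemma}
\begin{proof}
The condition for $i=1$ always holds. Suppose that $t\in[T]$ is within $\beta_i$ of $B_i(j+\frac12)$, where $i\ge2$. Since $\beta_i\le B_i/4$, we have $j\ge0$ and $T\ge B_i(j+1)/4$. So there are at most $4T/B_i$ choices of $j$, and each excludes at most $2\beta_i+1\le5B_{i-1}$ rounds. In total at most $\sum_{i\ge2}T/(2i^2)<T/2$ rounds are excluded.

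For the second claim, write $\pm d=\sum_lx_lB_l$ with $x_l\in\{-1,0,1\}$ and $x\equiv M\pmod2$. Consider the effect on $\lfloor t/B_i+\frac12\rfloor$ of adding this sum to $t$. The terms with $l<i$ total at most $\beta_i$ in absolute value, so they leave it unchanged. The term $l=i$ adds $x_i$, and the terms with $l>i$ add even integers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $n$ be the largest block with $N_n\le T$, so that $n=\Omega(\sqrt{\log T/\log\log T})$ for large $T$. If $\sigma$ satisfies \eqref{eq:vanish}, then $0=\int F_n\,d\sigma\ge\sigma(\{0\})-2^{-n/16}$. This proves the bound on $\gamma_T(D)$.

We turn to the adversary. For a matrix $X$ over $\F_2$ and independent uniform vectors $a,b$, we have $\E(-1)^{a^\top Xb}=2^{-\rk(X)}$. So $2^{-\rk(x)}$ is an average of characters of $\Gamma$, and there is a centered Gaussian field $(Z_x)_{x\in\Gamma}$ with $\E Z_xZ_{x'}=2^{-\rk(x+x')}$. By \eqref{eq:rank}, for fixed $x$ the variables $Z_{x+M}-Z_x/2$, $M\in\cM$, have variance $3/4$ and are uncorrelated with $Z_x$. The covariance of any two of them is $\frac14-\frac14-\frac14+\frac14=0$. Hence
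\begin{equation}\label{eq:star}
\text{given }Z_x=z,\text{ the variables }(Z_{x+M})_{M\in\cM}\text{ are independent }N(z/2,3/4).
\end{equation}
Take $f$ and $\tau$ from Lemma \ref{lem:f}. The adversary draws signs $(Y_x)_{x\in\Gamma}$ in one of two ways.
\begin{enumerate}
\item With probability $\tau$, it draws $Z$, and then independent signs $Y_x$ with means $f(Z_x)$.
\item With probability $1-\tau$, it draws $\zeta\sim N(0,1)$, and then independent signs $Y_x$, all with mean $Uf(\zeta)$.
\end{enumerate}
It sets $y_t=Y_{\phi(t)}$ for $t\in\cG$, and $y_t=0$ otherwise.

Fix an algorithm for the two-sided graph and a round $t\in\cG$, and let $x=\phi(t)$. The set $\cG$ is deterministic, so by Lemma \ref{lem:good} the action $\xi_t$ is a function of finitely many coordinates of $V=(Y_{x+M})_{M\in\cM}$. Condition on the first case and $Z_x=z$, or on the second case and $\zeta=z$. By \eqref{eq:star}, under either conditioning $V$ consists of independent signs of mean $Uf(z)$, and it is independent of $y_t$. So $\xi_t$ has the same conditional mean $\psi(z)\in[-1,1]$ in both cases. The conditional mean of $y_t$ is $f(z)$ in the first case and $Uf(z)$ in the second. Since $Z_x$ and $\zeta$ have the same law, Lemma \ref{lem:f} gives
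$$\E\xi_ty_t=\E\big[\psi(\zeta)\big(\tau f(\zeta)+(1-\tau)Uf(\zeta)\big)\big]\le\tau\E f(\zeta)+(1-\tau)\E Uf(\zeta).$$
On the other hand, Jensen's inequality, applied conditionally on $\zeta$ in the second case, gives
$$\E\Big|\sum_ty_t\Big|\ge|\cG|\big(\tau\E f(\zeta)+(1-\tau)\E|Uf(\zeta)|\big).$$
By \eqref{eq:two}, the expected regret is at least $|\cG|(1-\tau)\E\max\{-Uf(\zeta),0\}$. The last expectation is a positive constant, because $Uf$ is continuous and $Uf(0)<0$. Finally, $|\cG|\ge T/2$.
\end{proof}

The visible losses in this example do allow good forecasts. For any $y\in[-1,1]^T$, extended by zero, let $\tilde y_t=\frac1{2m}\sum_r(y_{t-d_r}+y_{t+d_r})$, using the lags of block $n$. Since $0\le1-F_n\le1+2^{-n/16}$, Parseval's identity applied to $(y-a)\one_{[T]}$ gives
$$\sum_{t=1}^T(y_t-\tilde y_t)^2\le(1+2^{-n/16})^2\min_{a\in[-1,1]}\sum_{t=1}^T(y_t-a)^2+O(N_n).$$
Letting $n$ grow slowly with $T$, the same two-sided graph allows sublinear regret for the squared loss and forces linear regret with two experts.

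\section{Polynomial lags}\label{sec:poly}

Let $h\in\Z[x]$ have degree $k\ge2$ and positive leading coefficient, and let $D_h=h(\N)\cap\N$. The polynomial $h$ is \emph{intersective} if it has a root modulo every positive integer.

\begin{theorem}\label{thm:poly}
If $h$ is not intersective, then $D_h$ is hard. If $h$ is intersective, then for all $K\ge2$ and $T\ge3$,
$$R_K(D_h,T)\le C_h\,K^{1/4}\sqrt{\log K}\cdot T\Big(\frac{\log\log T}{\log T}\Big)^{1/4}.$$
\end{theorem}

The first statement follows from Corollary \ref{cor:primes}, so assume that $h$ is intersective. Replacing $h(x)$ by $h(x+x_0)$ for a large $x_0$, we may assume that all its coefficients are positive and that $h(x)$ is an available lag for every integer $x\ge0$. Although the graph may have no long orders, we will find long orders modulo a highly divisible integer $q$. We will then show that the values of $h$ imitate each of the required residue classes modulo $q$.

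\subsection{Long orders modulo $q$}

We write $\Z_p$ for the $p$-adic integers and $v_p$ for the valuation.

\begin{lemma}\label{lem:local}
There is a positive integer $C_0=C_0(h)$ with the following property. Let $J\in\N$, $w\ge2$, $W=\prod_{p\le w}p$ and $q=W^{C_0J}$. There are integers $a_1,\dots,a_{2^J}\in[0,q)$ such that, for all $i<j$, some integer $b\in[0,q)$ satisfies
$$h(b)\equiv a_j-a_i\pmod q\qquad\text{and}\qquad2v_p(h'(b))<v_p(q)\ \text{ for all }p\le w.$$
\end{lemma}
\begin{proof}
By compactness, $h$ has a root $z_p\in\Z_p$ for every prime $p$. Let $\mu=\mu_p$ be its multiplicity, and let $c_p=h^{(\mu)}(z_p)/\mu!\in\Z_p\setminus\{0\}$. As $h$ has finitely many complex roots, the algebraic numbers $\mu_pc_p$ have only finitely many minimal polynomials. They are therefore roots of one integer polynomial with nonzero constant term, and each $\mu_pc_p$ divides this constant term in $\Z_p$. So there is $g\in\N$ with $v_p(\mu_pc_p)<g$ for all $p$.

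Fix $p$ and $n\ge g$. The polynomial $\varphi(x)=p^{-n\mu}h(z_p+p^nx)$ lies in $\Z_p[x]$ and is congruent to $c_px^\mu$ modulo $p^n$. Thus $v_p(\varphi'(1))<g$. By Hensel's lemma, every element of $\varphi(1)+p^{2g}\Z_p$ equals $\varphi(x)$ for some $x\in\Z_p$ with $v_p(\varphi'(x))=v_p(\varphi'(1))$. Since $h'(z_p+p^nx)=p^{n\mu-n}\varphi'(x)$, we conclude that
\begin{equation}\label{eq:ball}
h(z_p+p^n)+p^{n\mu+2g}\Z_p\ \subseteq\ \{h(b):b\in\Z_p,\ v_p(h'(b))<nk\}.
\end{equation}

For $l\in[J]$, let $u_l=h(z_p+p^{2gl})\in p^{2gl\mu}\Z_p$. List $\{0,1\}^J$ in lexicographic order, and let $a_{i,p}=\sum_l\omega_lu_l$, where $\omega$ is the $i$th string. If $i<j$ and the two strings first differ in position $l$, then $a_{j,p}-a_{i,p}\in u_l+p^{2g(l+1)\mu}\Z_p$. By \eqref{eq:ball} with $n=2gl$, this difference equals $h(b_p)$ for some $b_p$ with $v_p(h'(b_p))<2gkJ$. Take $C_0=4gk$. By the Chinese remainder theorem, choose $a_i\equiv a_{i,p}$ and $b\equiv b_p$ modulo $p^{C_0J}$ for all $p\le w$.
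\end{proof}

\subsection{Simulating the orders}

For $G\in\Z[z]$ and a reduced fraction $a/r$, let $S_G(a/r)=\frac1r\sum_{z=1}^re(aG(z)/r)$. The next lemma is a standard application of the circle method, with the dependence on the coefficients made explicit. We prove it in Appendix \ref{app}.

\begin{lemma}\label{lem:circle}
Let $G\in\Z[z]$ have degree $k\ge2$, constant term zero and coefficients in $[0,H]$. Suppose that $|S_G(a/r)|\le\delta$ whenever $r>1$. Then for all $X\ge1$, all intervals $I\subseteq[0,X]$ and all $\theta$,
$$\Big|\sum_{z\ge0:\,G(z)\in I}G'(z)e(\theta G(z))-\sum_{v\in I\cap\Z}e(\theta v)\Big|\le\delta|I|+O_k(H^3X^{1-c_k}),$$
where $|I|$ is the length of $I$ and $c_k\in(0,1)$ depends only on $k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We may assume that $T$ is large in terms of $h$. For a small constant $c_0=c_0(h)>0$, set
$$w=\frac{c_0\log T}{\log\log T},\qquad J=\lceil\log_2w\rceil,\qquad m=2^J,\qquad M=\lceil\sqrt T\rceil .$$
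Then $w$ exceeds both $k$ and the leading coefficient of $h$. Take $q$ and $a_1,\dots,a_m$ from Lemma \ref{lem:local}. Since $W\le4^w$ and $J\le2\log\log T$, we have $q\le T^{3C_0c_0}$.

\emph{Auxiliary polynomials.} Fix $i<j$, and take $b$ from Lemma \ref{lem:local}. Put
$$s=\frac q{\gcd(q,h'(b))},\qquad G(z)=\frac{h(b+sz)-h(b)}q .$$
For $p\le w$ we have $v_p(sh'(b))=v_p(q)<v_p(s^2)$. So $G$ has nonnegative integer coefficients, its linear coefficient is coprime to $W$, and its higher coefficients are divisible by $W$. Its leading coefficient has no prime factor above $w$. All its coefficients, as well as $h(b)/q$, are at most some $H=O_h(q^{k-1})$.

We claim that $|S_G(a/r)|\le k/\sqrt w$ for $r>1$. By the Chinese remainder theorem, the sum factors into sums of the same form over prime powers, each of modulus at most $1$. So we may take $r=p^l$. There are three cases.
\begin{itemize}
\item If $p\le w$, then $(G(z)-G(z'))/(z-z')$ is coprime to $p$ for all $z\ne z'$. So $G$ permutes the residues modulo $p^l$, and the sum is zero.
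\item If $p>w$ and $l=1$, then $G$ has degree $k<p$ modulo $p$. Weil's bound gives $|S_G(a/p)|\le(k-1)/\sqrt p$ \citep[Chapter 11]{ik04}.
\item If $p>w$ and $l\ge2$, write $z=z_0+p^{l-1}z_1$. Summing over $z_1$ removes every $z_0$ with $p\nmid G'(z_0)$. As $G'$ has at most $k-1$ roots modulo $p$, we get $|S_G(a/p^l)|\le(k-1)/p$.
\end{itemize}

\emph{The template.} Let $A=A_1\cup\dots\cup A_m$, where $A_i=\{a_i+q(iM+r):0\le r<M\}$. Then $A_i\subseteq[qiM,q(i+1)M)$, so these sets occur in increasing order. The set $A$ has $n=mM$ elements and diameter at most $qn$.

Let $a\in A_j$. The set $P_a$ is the disjoint union of the sets $a-A_i$ for $i<j$, and of fewer than $M$ differences within $A_j$. Fix $i<j$, with $b$, $s$ and $G$ as above. Then $a-A_i$ consists of the numbers $h(b)+qv$, where $v$ ranges over $M$ consecutive integers in $[-H,n]$. Discard the at most $H$ negative values of $v$. The others are the integers in an interval $I\subseteq[0,n]$ with $|I|\le M$. For each integer $z\ge0$ with $G(z)\in I$, put weight $G'(z)$ on the lag
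$$h(b)+qG(z)=h(b+sz)\in D_h .$$
Let $\nu_a$ be the sum of these weights over $i<j$. By Lemma \ref{lem:circle} with $X=n$, for every $\theta$,
$$\frac1n\big|\hat\nu_a(\theta)-\hat\one_{P_a}(\theta)\big|\le\frac1m+\frac k{\sqrt w}+O_k(mH^3n^{-c_k}).$$
We have $w\le m\le2w$ and $n\ge\sqrt T$. For small enough $c_0$, the last term is $T^{-\Omega_h(1)}$ and $qn\le T$. So Theorem \ref{thm:alg} applies to this single template, with $\eps=(k+2)/\sqrt w$ and $L=T$.
\end{proof}

\subsection{No power saving for the squares}

\begin{corollary}\label{cor:squares}
Let $D=\{n^2:n\in\N\}$. There is a constant $C$ such that, for all large $T$,
$$T\exp\big(-C\sqrt{\log T\log\log T}\big)\le R_2^\pm(D,T)\le R_2(D,T)\le CT\Big(\frac{\log\log T}{\log T}\Big)^{1/4}.$$
\end{corollary}
\begin{proof}
\cite{fl26} prove that, for large $T$, every nonnegative polynomial $a_0+\sum_{1\le n\le\sqrt T}a_n\cos(2\pi n^2\theta)$ with value $1$ at $\theta=0$ has $a_0\ge\exp(-C'\sqrt{\log T\log\log T})$, where $C'$ is absolute. The same bound therefore holds for $\gamma_T(D)$. Apply Lemma \ref{lem:spectral}(a) and Theorem \ref{thm:poly}.
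\end{proof}

Two questions remain open. The first is to close the gap in Corollary \ref{cor:squares}; in view of Theorem \ref{thm:hard}, knowing $\gamma_T$ is not enough to determine the regret in general. The second is whether every learnable set of lags admits template distributions satisfying the hypotheses of Theorem \ref{thm:alg} for every $\eps>0$.

\appendix

\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:circle}}

We use Weyl's inequality \citep[Lemma 2.4]{vau97}. If a real polynomial $P$ of degree $k$ has leading coefficient within $1/r^2$ of a reduced fraction with denominator $r$, then for every $\eta>0$,
$$\Big|\sum_{z=1}^Ye(P(z))\Big|=O_{k,\eta}\Big(Y^{1+\eta}\big(r^{-1}+Y^{-1}+rY^{-k}\big)^{\rho}\Big),\qquad\rho=2^{1-k}.$$

\begin{proof}
Implied constants depend only on $k$. Put $Z=X^{1/k}$ and $Q=Z^{k-1/4}$. We may assume $Z\ge2$, since otherwise both sums are $O(H)$. The polynomial $G$ is an increasing bijection of $[0,\infty)$ with $G(z)\ge z^k$, so $I'=G^{-1}(I)$ is an interval in $[0,Z]$. On $[0,Z]$ we have $G'=O(HZ^{k-1})$ and $G''=O(HZ^{k-2})$.

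Let $\lambda\le H$ be the leading coefficient of $G$. By Dirichlet's theorem, there is a reduced fraction $a'/r'$ with $r'\le Q$ and $|\lambda\theta-a'/r'|\le1/(r'Q)$.

\emph{Case 1: $r'>Z^{1/4}$.} Since $k\rho\le1$, the bound in Weyl's inequality increases with $Y$. Taking $\eta=\rho/8$, every sum of $e(\theta G(z))$ over a subinterval of $[0,Z]$ is $O(Z^{1-\rho/8})$. As $G'$ is nonnegative and increasing, partial summation bounds the first sum in the lemma by $O(HZ^{k-\rho/8})$. Also $r'\ge2$ and $Q\ge2$, so $\|\lambda\theta\|\ge1/(2r')\ge1/(2Q)$. Hence $\|\theta\|\ge1/(2HQ)$, and the second sum has modulus at most $HZ^{k-1/4}$.

\emph{Case 2: $r'\le Z^{1/4}$.} Then $\theta=a/r+\beta$, where $a/r$ is reduced, $r\le HZ^{1/4}$ and $|\beta|\le1/Q$. The function $F(z)=G'(z)e(\beta G(z))$ satisfies
$$\sup_{[0,Z]}|F|+\int_0^Z|F'|=O(HZ^{k-1}+|\beta|H^2Z^{2k-1})=O(H^2Z^{k-3/4}).$$
So the sum of $F$ over the integers of $I'$ in one residue class modulo $r$ is $\frac1r\int_{I'}F+O(H^2Z^{k-3/4})$. Multiply by $e(aG(z)/r)$, which is constant on the class, and sum over the classes. After substituting $u=G(z)$, the first sum in the lemma equals
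$$S_G(a/r)\int_Ie(\beta u)\,du+O(H^3Z^{k-1/2}).$$
The same argument with $F(u)=e(\beta u)$ shows that the second sum equals
$$\one_{\{r=1\}}\int_Ie(\beta u)\,du+O\big(r(1+|\beta|X)\big),$$
and this error is $O(HZ^{1/2})$. The main terms agree if $r=1$, and differ by at most $\delta|I|$ otherwise.

In both cases the lemma holds with $c_k=\rho/(8k)$.
\end{proof}

\end{document}
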